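\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}_{n,d}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\ba}{\mathbf{a}}

\begin{document}

\title{A Short Proof of the Data and Task Allocation Bounds in Distributed Computing via the Alias Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A set $\X$ of subfunctions, each reading $d$ out of $n$ files, is to be divided among $N$ workers so that every worker needs few files and computes few subfunctions. Maheri, Namboodiri and Elia showed that, for a range of $n$, $d$ and $N$, a file placement chosen without knowledge of $\X$ needs at most $4en/N^{1/d}$ files per worker. For a sufficiently dense random $\X$, it also keeps every computation load within $5$ times the ideal, with probability at least $1-1/n$. We give a short, self-contained proof of their theorem. We start from an allocation that ignores balance and then equalize it with Walker's alias method, which at most doubles the bound on the number of files. This gives more: every $\X$ has a perfectly balanced allocation, depending on $\X$, with at most $\max\{d,\,4en/N^{1/d}\}$ files per worker. The guarantee for a placement chosen in advance then follows from one exponential moment, assuming only that each subfunction is present independently with probability $\varphi\ge 11N\ln(2Nn)/\binom nd$. A separate symmetry argument verifies the original Interweaved-Cliques design in its stated parameter range.
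\end{abstract}

\section{Introduction}

When a computation is spread over many machines, two goals compete. Tasks that read the same data should stay together, so that little data is sent to each machine. The tasks should also be shared evenly, so that no machine delays the others. This paper shows that, in a basic model of this conflict, the two goals can be handled one after the other.

\paragraph*{The distributed computing model in brief}
We use the model of Maheri, Namboodiri and Elia~\cite{MNE}. A master holds $n$ files and needs the values of a set $\X$ of subfunctions, each identified with the $d$ files that it reads. Every subfunction goes to one of $N$ workers. The communication cost $\pi_\X$ is the largest number of files that a worker needs, and the computation cost $\delta_\X$ is the largest load divided by the ideal load $\lceil|\X|/N\rceil$. The main theorem of~\cite{MNE}, restated below as Corollary~\ref{cor:MNE}, bounds both costs. Its proof constructs the Interweaved-Cliques (IC) design and follows the sizes of its groups through every stage of the construction. That is the closest earlier work, and the only earlier proof known to us.

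\paragraph*{Connection to coverings and edge partitioning}
Without a balance requirement, the problem has a standard solution: cut the files into families, and give each union of $d$ families to a worker. This is the usual blow-up of a covering design~\cite[Sec.~6.1]{GPK}, and it is also the starting point of~\cite{MNE}. Partitions of this kind are used for distributed triangle counting~\cite{SV,DLP} and simplex enumeration~\cite{ARS}. For graphs ($d=2$), Yakunin \emph{et al.}~\cite{YKSM} obtain asymptotically tight bounds on a related average cost under nearly perfect balance, when $N$ is fixed or grows slowly.

\paragraph*{Connection to the alias method}
Our balancing step is borrowed from random sampling. Walker's alias method~\cite{Walker,KP} writes any distribution on $N$ points as a uniform mixture of $N$ distributions, each supported on at most two points. It has also been used to redistribute weighted items among processors~\cite[Sec.~4.3.1]{HS}. In our setting, it turns $N$ piles of tasks of any sizes into $N$ balanced groups, each drawn from at most two piles. Neither the covering nor the alias method is new. Our contribution is the observation that together they prove the allocation bounds of~\cite{MNE} without estimating the size of any pile.

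\subsection{Summary of the Results}
For every $\X$ we construct an allocation with
\[
\delta_\X=1,\qquad \pi_\X\le\max\{d,\,4en/N^{1/d}\}.
\]
The construction is deterministic and needs at most $N-1$ transfers between piles. Running it once on the set of all $d$-tuples gives a \emph{blind} design, whose file placement serves every $\X$ with the same bound on $\pi_\X$. If each $d$-tuple belongs to $\X$ independently with probability $\varphi\ge 11N\ln(2Nn)/\binom nd$, the blind design has $\delta_\X\le5$ with probability at least $1-1/n$.

The theorem of~\cite{MNE} also names the IC design as a scheme that attains its bounds. For completeness, we give a short proof of that clause too, under the hypotheses on $n,d,N$ made there.

\begin{example}
Let $n=6$, $d=2$, $N=3$, and let $\X$ contain all $15$ pairs. The families $\{1,2\},\{3,4\},\{5,6\}$ give the blocks $\{1,2,3,4\},\{1,2,5,6\},\{3,4,5,6\}$. Sending each pair to the first block that contains it produces the piles
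\[
\{12,13,14,23,24,34\},\qquad\{15,16,25,26,56\},\qquad\{35,36,45,46\}.
\]
The third pile is one short of the ideal load $5$, so we fill it with the last pair of the first pile. The result is the partition of~\cite[Example~2]{MNE}, with $\pi_\X=4$ and $\delta_\X=1$.
\end{example}

\subsection{Organization and Notation}
Section~\ref{sec:setup} defines the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:scheme} gives the scheme, Section~\ref{sec:comparison} compares the two proofs, and Section~\ref{sec:conclusions} concludes. The lemmas and the converse are proved in the appendices.

\paragraph*{Notation}
Throughout, $n\ge d\ge1$ and $N\ge1$ are integers, $[n]=\{1,\dots,n\}$, and $e$ is the base of the natural logarithm. A \emph{$d$-tuple} is a $d$-element subset of $[n]$. The set of all $d$-tuples is $\A$, and $M\triangleq|\A|=\binom nd$. We use the standard estimates $(r/d)^d\le\binom rd\le(er/d)^d$ for integers $r\ge d$.

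\section{Problem Statement}
\label{sec:setup}

An \emph{allocation} of $\X\subseteq\A$ is a partition of $\X$ into $N$ groups $\mathbf\Phi_1,\dots,\mathbf\Phi_N$, some of which may be empty. Its costs are
\[
\pi_\X=\max_{b\in[N]}\Big|\bigcup_{\ba\in\mathbf\Phi_b}\ba\Big|,
\qquad
\delta_\X=\frac{\max_{b\in[N]}|\mathbf\Phi_b|}{\lceil|\X|/N\rceil},
\]
with the convention $\delta_\emptyset=1$. We always have $1\le\delta_\X\le N$. The least value of $\pi_\X$ over all allocations is $\pi^\star_\X$.

A \emph{blind design} is an allocation $\G_1,\dots,\G_N$ of $\A$ that depends only on $(n,d,N)$. Worker $b$ stores the files that occur in $\G_b$ and, for any given $\X$, computes $\mathbf\Phi_b=\G_b\cap\X$. In particular, $\pi_\X\le\pi_{\A}$.

For $\varphi\in[0,1]$, a \emph{$\varphi$-thinning} is a random set $\X$ that contains each $d$-tuple independently with probability $\varphi$. As in~\cite{MNE}, all probabilities refer to this model.

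\section{Main Results}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $U\triangleq\max\{d,\,4en/N^{1/d}\}$.
\begin{enumerate}
\item[(a)] Every $\X\subseteq\A$ satisfies $\pi^\star_\X\ge(|\X|/M)^{1/d}\,n/N^{1/d}$.
\item[(b)] Every $\X\subseteq\A$ has an allocation with $\pi_\X\le U$ and $\delta_\X=1$.
\item[(c)] There is an explicit deterministic blind design with $\pi_\X\le U$ for every $\X$, and with $\delta_\X\le5$ with probability at least $1-1/n$ whenever $\X$ is a $\varphi$-thinning and
\begin{equation}
\label{eq:phi}
\varphi\ge\frac{11N\ln(2Nn)}{M}.
\end{equation}
\item[(d)] The IC design also has the properties in (c), provided that
\begin{equation}
\label{eq:range}
d\le\frac n{32}\qquad\text{and}\qquad N\le\Big(\frac9{10}\sqrt{\frac nd}\Big)^d.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is the counting bound in Appendix~\ref{app:converse}. Parts (b) and (c) are deduced from Lemmas~\ref{lem:cover}--\ref{lem:thin} in Section~\ref{sec:scheme}. Part (d), which the other parts do not use, is proved in Appendix~\ref{app:IC}.
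\end{proof}

The main theorem of~\cite{MNE} is the following special case.

\begin{cor}[{\cite[Theorem~1]{MNE}}]
\label{cor:MNE}
If $N\le(4en/d)^d$, then every $\X\subseteq\A$ of size $\varphi M$ satisfies
\[
\frac{\varphi^{1/d}n}{N^{1/d}}\le\pi^\star_\X\le\frac{4en}{N^{1/d}}.
\]
If \eqref{eq:range} holds and $\X$ is a $\varphi$-thinning with
\[
\varphi\ge\varphi_{\min}\triangleq\frac{96N\ln(2Nn)}{M-2^{d+2}N},
\]
then the design of Theorem~\ref{thm:main}(c) and the IC design each meet this upper bound, and each has $\delta_\X\le5$ with probability at least $1-1/n$.
\end{cor}

\begin{proof}
The condition $N\le(4en/d)^d$, which \eqref{eq:range} implies, says that $U=4en/N^{1/d}$. Under \eqref{eq:range}, the estimate $M\ge(n/d)^d$ gives
\begin{equation}
\label{eq:six}
\frac MN\ge\Big(\frac{10}{9}\sqrt{\frac nd}\Big)^d\ge6^d.
\end{equation}
The denominator of $\varphi_{\min}$ is therefore positive, apart from a degenerate case with $d=1$.\footnote{If $d=1$ and $n\le8N$, then \eqref{eq:range} forces $N\le6$, and the bound on $\delta_\X$ holds for every $\varphi$. For $N\le5$, use $\delta_\X\le N$. For $N=6$, we have $45\le n\le48$, and the groups of both designs have at most $8$ elements. Then $\delta_\X>5$ requires $\X$ to be a $6$-element subset of one group, which has probability at most $6\binom86/\binom{45}6<1/n$.} Hence $\varphi\ge\varphi_{\min}$ implies \eqref{eq:phi}, and Theorem~\ref{thm:main} gives all the claims.
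\end{proof}

\begin{remark}
In~\cite{MNE}, the first assertion is printed with no condition on $N$. The condition above excludes only cases in which that assertion is false. Indeed, if $N>(4en/d)^d$, then every nonempty $\X$ has $\pi^\star_\X\ge d>4en/N^{1/d}$.
\end{remark}

\section{Achievable Scheme: Cover, Then Balance}
\label{sec:scheme}

\subsection{Covering the $d$-Tuples}

As in~\cite{MNE}, let $k\ge d$ be the largest integer with $\binom kd\le N$. Then $N<\binom{k+1}d\le(e(k+1)/d)^d$, so
\begin{equation}
\label{eq:k}
\frac d{k+1}<\frac e{N^{1/d}}.
\end{equation}

\begin{lemma}
\label{lem:cover}
If $N<M$, there are blocks $V_1,\dots,V_N\subseteq[n]$, each of size at most $2en/N^{1/d}$, such that every $d$-tuple is contained in some block.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\subsection{Balancing the Loads}

The next lemma is the alias method~\cite{Walker,KP}, stated for finite sets.

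\begin{lemma}
\label{lem:alias}
Let $L\ge0$ be an integer, and let $\Y_1,\dots,\Y_N$ be disjoint sets with at most $NL$ elements in total. Their union can be partitioned into $N$ groups, each of size at most $L$ and each drawn from at most two of the $\Y_i$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:alias}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $N\ge M$, give each $d$-tuple of $\X$ its own worker, so that $\pi_\X\le d$ and $\delta_\X=1$. Otherwise, take the blocks of Lemma~\ref{lem:cover}, and put each $\ba\in\X$ in the pile $\Y_i$, where $i$ is the least index with $\ba\subseteq V_i$. Apply Lemma~\ref{lem:alias} with $L=\lceil|\X|/N\rceil$. Each group has at most $L$ elements, so $\delta_\X=1$. The files of each group lie in two blocks, so $\pi_\X\le4en/N^{1/d}$.
\end{proof}

\subsection{Restricting to a Random Subfunction Set}

\begin{lemma}
\label{lem:thin}
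Suppose that every group of a blind design has at most $3M/N$ elements. If $\X$ is a $\varphi$-thinning and \eqref{eq:phi} holds, then $\Pr[\delta_\X>5]\le1/n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:thin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Take the allocation of $\A$ given by part (b) as the blind design. Then $\pi_\X\le U$ for every $\X$. If \eqref{eq:phi} holds, then $\varphi\le1$ gives $N\le M$. The groups then have at most $\lceil M/N\rceil\le2M/N$ elements, and Lemma~\ref{lem:thin} applies.
\end{proof}

\section{Comparison}
\label{sec:comparison}

The converse and the choice of $k$ are the same as in~\cite{MNE}. The difference lies in how balance is obtained.

The proof in~\cite{MNE} keeps its groups nearly equal throughout. It uses families of exactly equal size, which leads to a second construction, with excluded files, when $k\nmid n$. In each case the $d$-tuples are classified by the families that they meet, the classes are counted by inclusion--exclusion, and the rounding errors are bounded from both sides. A further stage passes from $\binom kd$ groups to $N$ groups.

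In our scheme, Lemma~\ref{lem:alias} replaces all of these steps. It accepts piles of any sizes, so unequal families, $d$-tuples that lie in several blocks, and workers that start with nothing need no separate treatment. This is also why it handles every $\X$ and does not need \eqref{eq:range}. In the probabilistic step, Lemma~\ref{lem:thin} uses no lower bound on the group sizes, and it compares each load directly with the random quantity $|\X|$.

Our proof of part (d) keeps the outline of~\cite{MNE}, in which a load is an exact share plus a rounding error. It finds the share by symmetry instead of by counting, and it treats both divisibility cases together. It also shows that, under \eqref{eq:range}, the IC design has $\pi_\X\le2en/N^{1/d}$, which~\cite{MNE} proves when $k\mid n$. In that range the IC design thus has the better guarantee on communication, while our scheme has the better guarantee on balance.

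\section{Conclusions}
\label{sec:conclusions}

The allocation bounds of~\cite{MNE} follow from a standard covering, the alias method, and one exponential moment. When the allocation may depend on $\X$, perfect balance is attainable with at most $\max\{d,\,4en/N^{1/d}\}$ files per worker. Randomness is used only to control the loads of a design fixed in advance. Since Lemma~\ref{lem:alias} uses nothing about the blocks, any covering of the $d$-tuples by $N$ blocks of size at most $v$ yields, for every $\X$, an allocation with $\delta_\X=1$ and $\pi_\X\le2v$.

\appendices

\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:cover}}
\label{app:cover}

Since $\binom kd\le N<\binom nd$, we have $d\le k<n$. Cut $[n]$ into $k$ intervals whose sizes differ by at most one. Take as blocks the $\binom kd$ unions of $d$ intervals, followed by empty blocks until there are $N$. A $d$-tuple meets at most $d$ intervals, so it lies in a block. Each block has size at most
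\[
d\Big\lceil\frac nk\Big\rceil\le d\,\frac{n+k-1}{k}\le\frac{2dn}{k+1}<\frac{2en}{N^{1/d}}.
\]
The middle inequality is equivalent to $(k-1)(n-k-1)\ge0$, and the last one is \eqref{eq:k}. \qed

\subsection{Proof of Lemma~\ref{lem:alias}}
\label{app:alias}

We use induction on $N$. If no $\Y_i$ has more than $L$ elements, as is the case when $N=1$, take the $\Y_i$ as the groups. Otherwise $|\Y_j|>L$ for some $j$, and hence $|\Y_i|<L$ for some $i$. Form one group from all of $\Y_i$ together with $L-|\Y_i|$ elements removed from $\Y_j$. (To be definite, take the least such $i$ and $j$, and the last elements of $\Y_j$ in a fixed order.) The remaining $N-1$ sets are subsets of the original ones and have at most $(N-1)L$ elements in total. The induction hypothesis gives the other $N-1$ groups. \qed

\subsection{Proof of Lemma~\ref{lem:thin}}
\label{app:thin}

We use Chernoff's exponential moment method (see, e.g.,~\cite[Ch.~4]{MU}). For a group $\G$, put
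\[
w(\ba)=\mathbf 1[\ba\in\G]-\frac5N,\qquad
Z=\sum_{\ba\in\X}w(\ba)=|\G\cap\X|-\frac{5|\X|}N.
\]
If $\delta_\X>5$, then $Z>0$ for some group. Since $2^{5/N}\ge1+(5\ln2)/N\ge1+3.4/N$,
\[
\sum_{\ba\in\A}\big(2^{w(\ba)}-1\big)
=\frac{M+|\G|}{2^{5/N}}-M
\le M\,\frac{N+3}{N+3.4}-M
=-\frac{0.4M}{N+3.4}
\le-\frac M{11N}.
\]
Markov's inequality, independence, the bound $1+x\le e^x$, and \eqref{eq:phi} now give
\[
\Pr[Z>0]\le\mathbb E\big[2^Z\big]
=\prod_{\ba\in\A}\Big(1+\varphi\big(2^{w(\ba)}-1\big)\Big)
\le\exp\Big(-\frac{\varphi M}{11N}\Big)\le\frac1{2Nn}.
\]
A union bound over the $N$ groups finishes the proof. \qed

\section{Remaining Proofs}

\subsection{Proof of the Lower Bound, Theorem~\ref{thm:main}(a)}
\label{app:converse}

This is the counting argument of~\cite{MNE}. We may assume that $\X\ne\emptyset$, so that $p=\pi^\star_\X$ satisfies $d\le p\le n$. A group that uses at most $p$ files has at most $\binom pd$ elements. Hence
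\[
\frac{|\X|}M\le N\,\frac{\binom pd}{\binom nd}
=N\prod_{i=0}^{d-1}\frac{p-i}{n-i}\le N\Big(\frac pn\Big)^d,
\]
and taking $d$-th roots gives the bound. \qed

\subsection{Proof for the IC Design, Theorem~\ref{thm:main}(d)}
\label{app:IC}

\paragraph*{The design}
We recall the definition from~\cite[Sec.~IV]{MNE}. Let $k$ be as in Section~\ref{sec:scheme} and $N'=\binom kd$. Put $s=n/k$ if $k\mid n$, and $s=\lfloor n/(k+d)\rfloor+1$ otherwise. The first $ks$ files are cut into $k$ families of size $s$, and any other files are called \emph{excluded}. The \emph{support} of a $d$-tuple is the set $I\subseteq[k]$ of indices of the families that it meets. The $d$-tuples with a given support form at most two \emph{classes}, according to whether they contain an excluded file.

There is one pile for each $d$-element set $\sigma\subseteq[k]$. A class with support $I$ is divided evenly among the piles $\sigma\supseteq I$. Each pile is then divided evenly into $\lfloor N/N'\rfloor$ or $\lceil N/N'\rceil$ groups, making $N$ groups in all. Here ``evenly'' means that the sizes of the parts differ by at most one. The divisions in~\cite{MNE} are lexicographic, but the order will not matter.

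The definition requires $ks\le n$, which is clear if $k\mid n$. In general, $(k/d)^d\le N$ and \eqref{eq:range} give $k\le0.9\sqrt{dn}$ and $d\le\sqrt{dn/32}$, so $k(k+d)\le dn$. Thus, for $k\nmid n$, we get $ks\le kn/(k+d)+k\le n$.

\paragraph*{Communication cost}
The $d$-tuples in pile $\sigma$ avoid the $k-d$ families outside $\sigma$, and $s\ge n/(k+d)$. By \eqref{eq:k}, every $\X$ therefore has
\[
\pi_\X\le n-(k-d)s\le\frac{2dn}{k+d}<\frac{2en}{N^{1/d}}\le U.
\]

\paragraph*{Computation cost}
Suppose first that each class were divided into exactly equal fractional shares. The families have equal size, so permuting them shows that all piles would have the same total, namely $M/N'$. A pile draws on at most $2^{d+1}$ classes, and rounding adds less than $1$ for each. Its actual size is thus at most $M/N'+2^{d+1}$. Since $\lfloor N/N'\rfloor\ge\max\{1,N/(2N')\}$, each group has size at most
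\[
\frac{2M}N+2^{d+1}+1\le\frac{2M}N+6^d\le\frac{3M}N,
\]
where the last step is \eqref{eq:six}. Lemma~\ref{lem:thin} completes the proof. \qed

\begin{thebibliography}{10}

\bibitem{MNE}
J.~Maheri, K.~K.~Krishnan Namboodiri, and P.~Elia, ``Universal and asymptotically optimal data and task allocation in distributed computing,'' arXiv:2601.05873, 2026.

\bibitem{GPK}
D.~M. Gordon, G.~Kuperberg, and O.~Patashnik, ``New constructions for covering designs,'' \emph{J. Combin. Des.}, vol.~3, no.~4, pp.~269--284, 1995.

\bibitem{SV}
S.~Suri and S.~Vassilvitskii, ``Counting triangles and the curse of the last reducer,'' in \emph{Proc. 20th Int. Conf. World Wide Web}, 2011, pp.~607--614.

\bibitem{DLP}
D.~Dolev, C.~Lenzen, and S.~Peled, ``\,`Tri, tri again': Finding triangles and small subgraphs in a distributed setting,'' in \emph{Proc. 26th Int. Symp. Distributed Computing}, 2012, pp.~195--209.

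\bibitem{ARS}
D.~Adamson, W.~Rosenbaum, and P.~G. Spirakis, ``Distributed triangle and simplex enumeration in hypergraphs,'' arXiv:2602.17834, 2026.

\bibitem{YKSM}
A.~Yakunin, A.~Kupavskii, A.~Sushin, and S.~Moiseev, ``Near-optimal edge partitioning via intersecting families,'' arXiv:2505.18026, 2025.

\bibitem{Walker}
A.~J. Walker, ``An efficient method for generating discrete random variables with general distributions,'' \emph{ACM Trans. Math. Softw.}, vol.~3, no.~3, pp.~253--256, 1977.

\bibitem{KP}
R.~A. Kronmal and A.~V. Peterson, Jr., ``On the alias method for generating random variables from a discrete distribution,'' \emph{Amer. Statist.}, vol.~33, no.~4, pp.~214--218, 1979.

\bibitem{HS}
L.~H\"ubschle-Schneider and P.~Sanders, ``Parallel weighted random sampling,'' arXiv:1903.00227, 2019.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal, \emph{Probability and Computing}, 2nd~ed. Cambridge University Press, 2017.

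\end{thebibliography}

\end{document}
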